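# An OR of ORs: a short proof of monotonicity and submodularity for the CT-IC model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Influence diffusion model; Submodularity; Social networks

**Abstract.** In the Continuously activated and Time-restricted Independent Cascade (CT-IC) model, an active node keeps trying to activate its neighbors until a deadline. The trials are independent, and their success probabilities depend on the time since the node became active. Kim, Lee and Yu proved that the influence spread of this model on a finite graph is monotone and submodular, by passing to shortest paths in a randomly weighted graph. This paper gives a simpler, self-contained proof of the full theorem. Once the trial outcomes are fixed, a node's state is a logical OR of earlier states, and hence an OR of seed indicators. The proof needs no waiting-time distribution, auxiliary graph or path. It holds for arbitrary age-dependent probabilities, whether or not they decay.

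## 1. Introduction

A viral marketing campaign gives a product to a few people in a social network and relies on them to persuade others. The *influence maximization problem* asks for $k$ such *seeds* that maximize the *influence spread*, the expected number of people persuaded. Kempe et al. [1] showed that under the Independent Cascade (IC) model the spread is monotone and submodular, so greedy selection has a constant approximation ratio.

The IC model allows one trial per edge and has no deadline. Kim, Lee and Yu [2] introduced the CT-IC model, which allows repeated trials and imposes a deadline. Their main theorem says that its spread is still monotone and submodular. They compute the distribution of the waiting time on each edge, use the waiting times as edge lengths, and identify the active nodes with those within a given distance of the seeds.

This paper shows that the passage through distances can be left out. We write the activation rule as one Boolean equation whose only operation is OR. Since an OR of ORs is again an OR, each node's state is an OR of statements of the form "$r$ is a seed", and the theorem follows. Fixing the randomness and averaging at the end are standard steps from [1]. The simplification lies in what happens between them.

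Section 2 reviews earlier proofs and credits the ideas we use. Section 3 defines the model, proves the theorem and compares the proofs. Section 4 concludes.

## 2. Related work

*Proofs by reachability.* Kempe et al. [1] flip a coin for each edge in advance and identify the active nodes with those reachable through successful edges. The proof in [2] extends this method with random edge lengths. Chen et al. [3] treat a deadline and random meeting times by counting hops along live paths, and Liu et al. [4] also prove both properties for a time-constrained model with delays. Du et al. [5] use the shortest-path description in continuous time.

The briefest argument of this kind that we know is that of Sadeh et al. [6]: the number of nodes within $t$ live edges of the seeds is a coverage function. It concerns models already given by live edges with unit delays, so using it for CT-IC first requires a reduction. Mossel and Roch [7] handle threshold models with submodular activation functions by a more involved coupling of four processes.

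*Ideas used in this paper.* Attaching randomness to a node's age rather than to the clock is implicit in the waiting times of [2]. Boolean descriptions of diffusion appear in [6]. Processes that preserve unions of initial sets are the *additive* processes of Harris [8]. The set $R$ in our proof is a time-limited version of the reverse reachable set of Borgs et al. [9], and Eq. (2) is a Boolean relative of Bellman's equation [10]. We claim none of these ideas and use none of these results as lemmas. Our contribution is to read Eq. (2) directly from the CT-IC rule and to derive the theorem from it alone.

## 3. CT-IC model

This section explains how the randomness should be fixed (Section 3.1), defines the model (Section 3.2) and proves its two properties (Section 3.3).

### 3.1. Motivation

To compare seed sets, we run them all on the same random outcomes. It matters how these outcomes are indexed.

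Suppose that, as with the meeting events of [3], we index them by edge and clock time. Draw a uniform number for each such pair, and let a trial succeed if its number is below its success probability. Take the path $a\to b\to c$, where $a$ activates $b$ surely and the first two trials of $b$ on $c$ have probabilities $1/2$ and $1/4$. Let the numbers of $(b,c)$ at times $0$ and $1$ be $0.9$ and $0.4$. With seeds $\{a\}$, node $b$ makes its first trial at time $1$ and succeeds. With seeds $\{a,b\}$, it fails at both times. Adding a seed has removed $c$ from the active set at time $2$.

We therefore index the outcomes by the *age* of the sender. Activating a node earlier then only moves its successful trials earlier.

### 3.2. Model definition

Let $G=(V,E)$ be a finite directed graph and $T$ a deadline. Each edge $(u,v)$ has probabilities $pp_j(u,v)\in[0,1]$ for $j=0,1,2,\dots$. Parallel edges are allowed and make separate trials. In [2],

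$$pp_j(u,v)=pp_0(u,v)\,f_{uv}(j) \tag{1}$$

with $f_{uv}$ decreasing and $f_{uv}(0)=1$. We do not need this form.

Given a seed set $S\subseteq V$, let $A_t$ be the set of nodes active at time $t$, with $A_0=S$. Let $t_u$ be the first time at which $u$ is active, with $t_u=\infty$ if there is none. At each time $t<T$, a trial is made on every edge $(u,v)$ with $u\in A_t$ and $v\notin A_t$. It succeeds with probability $pp_{t-t_u}(u,v)$, independently of the other trials. The set $A_{t+1}$ consists of $A_t$ and the targets of the successful trials. Nothing changes after time $T$. The influence spread is

$$\sigma(S,t)=\mathbb E\,|A_t|.$$

### 3.3. Properties of the CT-IC model

*Monotonicity and submodularity.* For $F:2^V\to\mathbb R$, call $F(S\cup\{w\})-F(S)$ the *gain* of $w$ at $S$. The function $F$ is *monotone* if every gain is non-negative, and *submodular* if the gain of each $w$ never increases as $S$ grows. Both properties are preserved by non-negative linear combinations. We write $[P]$ for $1$ if $P$ is true and $0$ otherwise.

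**Theorem 1** (Theorem 1 of [2]). *For every finite directed graph and all probabilities $pp_j(u,v)\in[0,1]$, the CT-IC spread $\sigma(\cdot,t)$ is monotone and submodular for all $t\ge0$.*

**Proof.** We may assume $t\le T$. For each edge $(u,v)$ and each $0\le j<T$, flip an independent coin $(u,v,j)$ with heads probability $pp_j(u,v)$. The coin falls due at time $t_u+j$, and decides the trial on $(u,v)$ at that time if one is made. Each trial reads a previously unread coin, so for every seed set this is the CT-IC process.

Fix the coins, and put $x_{v,t}(S)=[v\in A_t]$. Then

$$x_{v,t}(S)=[v\in S]\ \vee \bigvee_{\substack{(u,v,j)\text{ heads}\\ j<t}} x_{u,\,t-1-j}(S). \tag{2}$$

Indeed, $x_{u,t-1-j}(S)=1$ means $t_u+j<t$, that is, the coin $(u,v,j)$ falls due before time $t$. A head that falls due makes $v$ active at the next step, if it is not active already, and a non-seed becomes active in no other way.

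The index set of the large OR does not depend on $S$. It is empty for $t=0$, and otherwise its terms involve only times before $t$. An OR of ORs is an OR, so by induction on $t$,

$$x_{v,t}(S)=\bigvee_{r\in R}[r\in S]$$

for some set $R\subseteq V$ that does not depend on $S$. The gain of $w$ for this function is $[w\in R]\cdot[S\cap R=\emptyset]$, which is non-negative and never increases as $S$ grows. Summing over $v$ and averaging over the coins gives $\sigma(\cdot,t)$, which is therefore monotone and submodular. □

The greedy guarantee follows as in [2]. Let $F$ be monotone and submodular with $F(\emptyset)=0$, and let $k\le|V|$. Nemhauser et al. [11] show that starting from $\emptyset$ and adding an element of largest gain $k$ times yields a value of at least $(1-1/e)\max_{|S|=k}F(S)$. By Theorem 1, this applies to $F=\sigma(\cdot,T)$ when the gains are evaluated exactly.

*Difference from the shortest-path proof.* Table 1 lists the steps of the two arguments.

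**Table 1.** Steps of the two proofs.

| Step | Proof in [2] | This proof |
|---|---|---|
| Randomness | Waiting times, with a derived distribution | The model's own trials |
| Auxiliary structure | A weighted graph and its distances | None |
| Link to the process | Active if and only if a short path from a seed exists | The activation rule, Eq. (2) |
| Submodularity | Inclusions between differences of reachable sets | The gain of a single OR |

The main saving is in the third row. The distance description is a global statement about the process, and [2] states it with only a brief justification. Its usual full proof has two inductions: one along a path, to show that a short path forces activation, and one on time, to extract a path from an activation. Each uses one direction of Eq. (2). Our proof needs that equation and a one-sentence induction, and never establishes the distance description.

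The first row also removes a case. The waiting times in [2] take values in $\mathbb N$, but their probabilities sum to $1-\prod_{j\ge0}(1-pp_j(u,v))$. Under the exponential decay used there, this is less than $1$ whenever $pp_0(u,v)<1$, so the value $\infty$ has to be added. The repair is easy, but with finitely many coins the issue does not arise.

## 4. Conclusion

We have given a short, self-contained proof that the CT-IC influence spread on a finite graph is monotone and submodular at every time. With one coin for each edge and age, the activation rule involves only ORs, so every node's state is an OR of seed indicators. This observation replaces the waiting times, weighted graph and shortest paths of the earlier proof.
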